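\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Exponential Advantage of Deep Convolutional Neural Networks in Gradient-Based Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency theory for deep convolutional neural networks (DCNNs) does not tell whether training finds a good network, or whether convolution helps to find one. We prove that it can help exponentially. Noisy gradient descent on all layers of a ReLU DCNN with input length $d$ learns every hierarchical rule over a bounded alphabet, under every distribution, from $O(\log d)$ samples in polynomially many steps. It competes with all bounded-weight DCNNs of the same shape in $d^{O(\log d)}$ steps, and the order of this exponent is optimal. One such rule is the parity of the number of objects in a binary signal. For it, the same dynamics needs time $2^{\Omega(d)}$ on fully or locally connected networks of any depth and width, unless their initial gradients are exponentially large. This lower bound is unconditional and allows unlimited reuse of a finite sample. We also prove exponential lower bounds for training without noise.
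\end{abstract}

\section{Introduction}
Much of the success of deep learning is credited to architecture, and deep convolutional neural networks (DCNNs) are the standard example \cite{Krizhevsky}. Their theory now covers universal approximation \cite{ZhouA,ZhouB}, universal consistency \cite{Lin} and learning rates \cite{Yang}. The statistical results among these concern global minimizers of the empirical risk, and they have counterparts for fully connected networks. They leave open whether training finds a good DCNN, and when DCNNs outperform fully connected networks, a question stressed in \cite{Han}.

We consider DCNNs with one-dimensional convolution, downsampling, a fixed number $n$ of channels and no fully connected layer. Let $d=2^L$ and $\sigma(t)=\max\{t,0\}$. For $x\in[-1,1]^d$, put $z^0_p=x_p$ and
\begin{equation}\label{dcnn}
z^l_p=\sigma\big(W^l_0z^{l-1}_{2p-1}+W^l_1z^{l-1}_{2p}+b^l\big)\in\mathbb R^n,\qquad f_\theta(x)=c\cdot z^L_1,
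\end{equation}
where $1\le l\le L$ and $1\le p\le 2^{L-l}$. The parameter $\theta$ consists of the blocks $\theta^l=(W_0^l,W_1^l,b^l)$ and $\theta^{L+1}=c$. Giving each position $p$ its own weights yields the \emph{locally connected} version of \eqref{dcnn}. Allowing all connections between consecutive layers yields a fully connected network. Both can represent whatever \eqref{dcnn} represents.

Several separations between these architectures are known. The gaps in sample complexity in \cite{Li,Wang} are at most quadratic in $d$. For training time, Malach and Shalev-Shwartz \cite{Malach} obtained a quasi-polynomial gap with one hidden layer. Closest to our aim, Shalev-Shwartz, Shamir and Shammah \cite{SSS} proved an exponential benefit of weight sharing when one layer is trained with population gradients and the rest of the network is frozen at the true function. Abbe and Boix-Adser\`a \cite{AbbeBoix} used sign symmetry to prove exponential lower bounds for fully connected networks trained with noisy, clipped population gradients. On the positive side, hierarchical data can be learned by layerwise training \cite{Ren}, and Langevin dynamics can minimize the training loss of wide deep networks \cite{Tsipory}.

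A separation for deep networks trained end to end on data needs two more ingredients. The first is a guarantee for simultaneous training of all layers, on tasks that defeat the other architectures. The second is a lower bound for a fixed finite sample. A method that revisits $m$ samples can resolve empirical averages far below the scale $m^{-1/2}$, so the usual reduction to statistical queries is lost. We obtain the first from an error-correcting construction that uses only $O(\log d)$ weights of constant precision. We obtain the second from a bound on the escape time of Langevin dynamics that holds for every architecture.

\section{Exponential Advantage of DCNN}
Let $D=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d.\ sample from a distribution $\rho$ on $[-1,1]^d\times\{\pm1\}$. A \emph{network} is any family $f_\theta(x)$ that is locally Lipschitz in $\theta$, uniformly in $x$. With the sigmoid loss $\ell(t)=1/(1+e^t)$, define
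$$
\cE(\theta)=\int\ell(yf_\theta(x))\,d\rho,\qquad \cE_D(\theta)=\frac1m\sum_{i=1}^m\ell(y_if_\theta(x_i)).
$$
Thus $\cE(\theta)$ is the error probability of a label drawn with logit $f_\theta(x)$, and guessing gives $1/2$. We allow $m=\infty$, meaning $\cE_D=\cE$.

All weights start from the standard Gaussian law $\gamma$. They are trained together by noisy gradient descent with weight decay,
\begin{equation}\label{sde}
d\theta_t=-\big(\theta_t+\beta\nabla\cE_D(\theta_t)\big)dt+\sqrt2\,dB_t,
\end{equation}
where $\beta\ge1$ is the inverse temperature and $B$ is a Brownian motion. The discrete form of \eqref{sde} is
\begin{equation}\label{sgd}
\theta_{(j+1)}=\theta_{(j)}-\eta\big(\theta_{(j)}+\beta G_j\big)+\sqrt{2\eta}\,\zeta_j .
\end{equation}
Here the $\zeta_j$ are independent with law $\gamma$, and $G_j$ is the average loss gradient at $\theta_{(j)}$ over $m'$ independent draws from $D$ (from $\rho$ if $m=\infty$).

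\begin{definition}
A \emph{hierarchical rule with $q$ symbols} is given by sets $\Sigma_0,\dots,\Sigma_L$ of size at most $q$, with $\Sigma_0=\Sigma_L=\{\pm1\}$, and arbitrary maps $g_l:\Sigma_{l-1}^2\to\Sigma_l$. Its value at $x\in\{\pm1\}^d$ is $h(x)=\omega^L_1$, where $\omega^0_p=x_p$ and $\omega^l_p=g_l(\omega^{l-1}_{2p-1},\omega^{l-1}_{2p})$.
\end{definition}

Every language recognized by a fixed finite automaton is such a rule: the symbol of a block is the transition map that it induces. After binary coding, so is the label of a random hierarchy model \cite{Cagnetta} with branching factor two and bounded vocabulary. Our running example, in the spirit of \cite{Minsky}, is
$$
h_*(x)=(-1)^{\text{number of maximal runs of $+1$ in $x$}} .
$$
It asks whether a signal contains an even number of objects. Eight symbols suffice, recording the first entry, the last entry and the parity of the number of runs of a block.

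\begin{theorem}\label{thm:upper}
Fix $n\in\mathbb N$, $R\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(n,R,\varepsilon)$ such that the following holds for the DCNN \eqref{dcnn}, for all $L$ and $\rho$, whenever $m\ge\beta/\varepsilon$ and $t\ge e^{2\beta}$.

(a) If the inputs lie in $\{\pm1\}^d$, $2q^2\le n$ and $\beta=CL$, then every hierarchical rule $h$ with $q$ symbols satisfies
$$
\E\,\cE(\theta_t)\le\rho\{h(x)\ne y\}+\varepsilon .
$$

(b) If $\beta=CL^2$, then
$$
\E\,\cE(\theta_t)\le\inf_{\|\theta\|_\infty\le R}\cE(\theta)+\varepsilon .
$$

Both bounds also hold after $\lceil e^{2\beta}/\eta\rceil$ steps of \eqref{sgd} with $\eta=e^{-C\beta}$ and $m'\ge e^{C\beta}$.
\end{theorem}

Part (a) uses $O(\log d)$ samples and $d^{O(1)}$ arithmetic operations. Part (b) uses $O(\log^2d)$ samples and $d^{O(\log d)}$ operations. We now turn to the competing architectures. Write $\odot$ for the entrywise product.

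\begin{definition}
A network is \emph{unshared} if for every $u\in\{\pm1\}^d$ there is a diagonal sign matrix $S_u$ such that $f_\theta(u\odot x)=f_{S_u\theta}(x)$ for all $\theta$ and $x$.
\end{definition}

This holds whenever each first-layer weight multiplies a single input coordinate and is used nowhere else. Fully and locally connected networks are therefore unshared, whatever their later layers are. Let $\E_x$ denote the uniform average over $\{\pm1\}^d$, and put
$$
J=1+\int\E_x|\nabla_\theta f_\theta(x)|^2\,d\gamma .
$$
This quantity refers to initialization only. It is polynomial in $d$ for the usual networks of polynomial size.

\begin{theorem}\label{thm:lower}
Let $x$ be uniform on $\{\pm1\}^d$ and $y=h(x)$. Say that $h$ is \emph{$\Gamma$-hard} for a network if, whenever $J\le\Gamma^{1/4}$ and $\beta\le\min\{\sqrt m,\Gamma^{1/8}\}$, the dynamics \eqref{sde} satisfies
\begin{equation}\label{stuck}
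\cE(\theta_t)\ge\tfrac12-\Gamma^{-1/8}\qquad\text{for all }t\le\Gamma^{1/4}
\end{equation}
with probability at least $1-20\,\Gamma^{-1/8}$.

(a) The rule $h_*$ is $2^d$-hard for every unshared network.

(b) Suppose that an unshared network with $J\le2^{d/4}$ is instead trained on $h_*$ with the logistic loss $\log(1+e^{-t})$, that $\beta\le\min\{m,2^{d/8}\}$, and that $\int\E_xf_\theta^2\,d\gamma\le1/\beta$. Then \eqref{stuck} holds for $\Gamma=2^d$ with probability $1-O(1/d)$.

(c) Let $L\ge16$. For every network, unshared or not, there is a $2^{L^2/256}$-hard function for which some DCNN \eqref{dcnn} with two channels and $\|\theta\|_\infty\le4$ has risk at most $\exp(-d^{1/16})$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} are proved in Appendices A and B. Together they show that one algorithm learns $h_*$ in polynomial time with a DCNN and needs exponential time without weight sharing. The obstacle is computational. Lemmas \ref{lem:oracle} and \ref{lem:box} below also apply to the locally connected version of \eqref{dcnn}, and show that it learns $h_*$ with $\beta=O(d)$ and $m=\lceil\beta^2\rceil$ in time $e^{O(d)}$. Its training time is thus $e^{\Theta(d)}$.

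The main new tool is Lemma \ref{lem:escape}. For any network and any $\rho$, it bounds the chance of ever beating guessing before time $T$ by the correlation of the labels with the network and its gradient at initialization. Abbe et al.\ \cite{AbbeInal} proposed that such an initial alignment is necessary for learning, and proved it for certain fully connected networks with population gradients. Lemma \ref{lem:escape} needs no gradient clipping, no fresh samples and no control of the trajectory. The case $\beta=m$ of Theorem \ref{thm:lower}(b) is Langevin sampling from the Bayesian posterior.

In Theorem \ref{thm:upper} the degree of the polynomial grows with $n$ and $1/\varepsilon$, because the noise has to search a parameter space that convolution has made small. Theorem \ref{thm:lower}(c) shows that the resulting exponent in Theorem \ref{thm:upper}(b) has the best possible order. Its proof exhibits $d^{\Omega(\log d)}$ orthogonal targets, so by \cite{Blum} the same order is necessary for all statistical query algorithms. Theorem \ref{thm:lower} concerns continuous time and does not cover lower temperatures. Some restriction is to be expected, since stochastic gradient descent (SGD) on designed networks can emulate any efficient learner \cite{AbbeSandon}.

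\section{Training without Noise}
The task $h_*$ also separates the architectures when no noise is injected. The proofs for this section are in Appendix C.

\subsection{One-pass optimizers}
Call a learner \emph{sign-equivariant} if, for every $u\in\{\pm1\}^d$, the following holds. When $F$ is the classifier returned on the data $(u\odot x_i,y_i)$, the classifier $F(u\odot\cdot)$ has the law of the one returned on $(x_i,y_i)$. SGD, momentum and Adam on an unshared network have this property for any loss and step sizes, provided that initialization and rounding are symmetric.

\begin{theorem}\label{thm:stream}
There is an absolute constant $\alpha>0$ with the following property. Suppose that a sign-equivariant learner reads at most $2^{\alpha d}$ uniform examples of $h_*$, once each, and stores at most $d^2/25$ bits between examples. Then its expected classification error is at least $1/2-O(2^{-\alpha d/2})$.
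\end{theorem}

The locally connected version of \eqref{dcnn} has $O(d)$ weights, so it is covered even with $o(d)$ bits per weight. It needs exponentially many samples with each of these optimizers. By Theorem \ref{thm:upper} with $m=\infty$, one pass of \eqref{sgd} over polynomially many samples suffices for the DCNN. The proof reduces to the memory bound of Raz \cite{Raz}. Viewing network training as learning with bounded memory was proposed in \cite{Moshkovitz}.

\subsection{Gradient flow on wide networks}
Finally, we consider a hybrid network with convolution, average pooling and one fully connected layer. Fix a filter length $s\ge1$ and pad $x$ with zeros. For $v\in\{-1,0,1\}^{s+1}$, let $H_v(x)$ be the relative frequency of $v$ among the windows $(x_p,\dots,x_{p-s})$, $1\le p\le d+s$. With $N$ channels and the smoothed ReLU $\sigma_\lambda(t)=\lambda^{-1}\log(1+e^{\lambda t})$, put
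\begin{equation}\label{hybrid}
P(x)=\frac1{\sqrt N}\sum_vH_v(x)\,\sigma_\lambda(Wv+b),\qquad
\Phi(x)=\frac1{\sqrt N}\sigma_\lambda(VP(x)+b'),\qquad f_\theta(x)=c\cdot\Phi(x).
\end{equation}
Initially $c=0$ and the other weights are independent standard Gaussians. For a distribution $\nu$ on $\{\pm1\}^d$ and a target $h$, all weights follow
\begin{equation}\label{flow}
\dot\theta_t=-\nabla\mathcal L(\theta_t),\qquad\mathcal L(\theta)=\tfrac12\int(f_\theta-h)^2d\nu .
\end{equation}

\begin{theorem}\label{thm:flow}
(a) There is $C=C(s)$ such that the following holds for \eqref{hybrid} with probability at least $1-1/d$, if $d\ge C$, $\varepsilon\in(0,1)$, $\lambda\ge d^C$ and $N\ge d^C/\varepsilon^2$. For every $\nu$ and every $\{\pm1\}$-valued function $h$ of the histogram $H(x)$, some $t\le d^C/\varepsilon^2$ satisfies $\int|f_{\theta_t}-h|\,d\nu\le\varepsilon$.

(b) Take any unshared network that is $C^3$ in $\theta$. Let the law of $\theta_0$ be invariant under all $S_u$, with $f_{\theta_0}=0$. Let $\Omega$ be the event that, for all $x\in\{\pm1\}^d$, the first three derivatives of $\theta\mapsto f_\theta(x)$ have Frobenius norm at most $2^{d/12}$ on the unit ball around $\theta_0$. If $\nu$ is uniform and $h=h_*$, then with probability at least $\P(\Omega)-2^{1-d/3}$,
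$$
\E_x|f_{\theta_t}-h_*|\ge1-2^{1-d/3}\qquad\text{for all }t\le2^{d/12-1}.
$$
\end{theorem}

Part (a) applies to $h_*$, since runs are counted by the windows with $x_p=1\ne x_{p-1}$. Its class of targets is exponentially large, so here the gradient does the work that a search could not. It also covers finite samples. For the empirical measure $\nu$ and $\varepsilon<1/m$, every input whose histogram was observed is classified correctly, and the remaining inputs have expected mass at most $d^{O(1)}/m$.

\begin{appendix}
We use the following standard facts \cite{FOT,KR}. Let $U$ be locally Lipschitz with $\int e^{-U}<\infty$. Started from an absolutely continuous law, the equation $d\theta_t=-\nabla U\,dt+\sqrt2\,dB_t$ has a unique solution, which does not explode. It is reversible with respect to $\pi\propto e^{-U}$, with Dirichlet form $\int|\nabla\varphi|^2d\pi$. For \eqref{sde}, we have $\pi\propto e^{-\beta\cE_D}\gamma$.

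\subsection{Proof of Theorem \ref{thm:upper}}
The proof has three parts: an oracle inequality, an error-correcting representation, and discretization. Constants $C_1,C_2,\dots$ depend only on $n$.

\subsubsection{Oracle inequality}
The first lemma combines the perturbation argument of \cite{Holley} with a PAC-Bayesian bound \cite{Catoni}. See \cite{Raginsky,Harel} for related analyses.

\begin{lemma}\label{lem:oracle}
For any network, the law of $\theta_t$ given $D$ is at most $e^{2\beta}\gamma$ at all times. If $\Theta$ is a fixed set with $\gamma(\Theta)\ge e^{-K}$ and $t\ge e^{2\beta}$, then
$$
\E\,\cE(\theta_t)\le\sup_\Theta\cE+\frac K\beta+\frac\beta{8m}+e^{-\beta}.
$$
\end{lemma}

\begin{IEEEproof}
As $0\le\cE_D\le1$, the density $d\pi/d\gamma$ varies by a factor of at most $e^\beta$. Hence $\gamma\le e^\beta\pi\le e^{2\beta}\gamma$, and invariance of $\pi$ gives the first claim. The measure $\gamma$ has Poincar\'e constant $1$, so $\pi$ has Poincar\'e constant at most $e^\beta$. Therefore
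$$
\big|\E[\cE(\theta_t)\mid D]-\pi(\cE)\big|\le e^\beta\exp(-te^{-\beta})\le e^{-\beta}.
$$
The variational formula for relative entropy gives
$$
\beta\pi(\cE)\le\beta\pi(\cE_D)+\mathrm{KL}(\pi\|\gamma)+\log\int e^{\beta(\cE-\cE_D)}d\gamma .
$$
Among probability measures, $\pi$ minimizes the sum of the first two terms. Comparison with $\gamma(\cdot\mid\Theta)$ bounds the expectation of this sum by $\beta\sup_\Theta\cE+K$. By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\beta^2/(8m)$.
\end{IEEEproof}

\subsubsection{Error-correcting representation}
The tolerance in the next lemma does not depend on the depth. This is what makes the training time polynomial.

\begin{lemma}\label{lem:box}
Let $h$ be a hierarchical rule with $q$ symbols, $n\ge2q^2$ and $M\ge1$. There is $\theta^*$ with $\|\theta^*\|_\infty\le\max\{5,2M\}$ such that $h(x)f_\theta(x)\ge M$ for all $x\in\{\pm1\}^d$ whenever $\|\theta-\theta^*\|_\infty\le\delta:=1/(54n^2)$. The same holds for the locally connected version of \eqref{dcnn}.
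\end{lemma}

\begin{IEEEproof}
In layer $l$, use channels indexed by $(u,v,i)\in\Sigma_{l-1}^2\times\{4,5\}$. The other channels get zero weights. Define the decoders
$$
a^0_w(z)=\frac{1+wz}2,\qquad a^l_w(z)=\sum_{g_l(u,v)=w}(z_{uv4}-z_{uv5}).
$$
Choose $\theta^*$ so that channel $(u,v,i)$ has pre-activation
$$
3a^{l-1}_u(z^{l-1}_{2p-1})+3a^{l-1}_v(z^{l-1}_{2p})-i
$$
and the output is $2M(a^L_1-a^L_{-1})(z_1^L)$. We claim that the perturbed network satisfies
\begin{equation}\label{code}
\|z^l_p\|_\infty\le4,\qquad\sum_{w\in\Sigma_l}\big|a^l_w(z^l_p)-\mathbf 1\{w=\omega^l_p\}\big|\le\tfrac16 .
\end{equation}
This is clear for $l=0$. Assume it for $l-1$. The sum $3a_u^{l-1}+3a_v^{l-1}$ above lies in $[5,7]$ if $(u,v)=(\omega^{l-1}_{2p-1},\omega^{l-1}_{2p})$, and is at most $4$ otherwise. With the weights $\theta^*$ in layer $l$, all outputs would therefore be at most $3$ and decoding would be exact. The perturbation changes each output by at most $(8n+1)\delta\le1/(6n)$. Each channel occurs in at most one decoder, so \eqref{code} follows. Finally, $h(x)f_\theta(x)\ge\frac53M-4n\delta\ge M$. The argument allows the perturbation to depend on $p$.
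\end{IEEEproof}

\subsubsection{Discretization}
Fix $x$ and replace each ReLU in \eqref{dcnn} by either the identity or zero. Every pre-activation, and the output, becomes a polynomial in $\theta$ whose modulus at complex $\theta$ is at most $\prod_l(1+\|\theta^l\|_1)$. Each block has at most $3n^2$ entries. By Cauchy's estimates along complex lines, the gradient and Hessian of each such polynomial have norm at most
$$
\Lambda(\theta):=2\prod_{l=1}^{L+1}(5n+\|\theta^l\|_1)
$$
on the unit ball around $\theta$. The actual pre-activations and output are continuous and piecewise equal to these polynomials, so they are $\Lambda(\theta)$-Lipschitz on that ball. Also $|\theta|\le\Lambda(\theta)$, and independence of the blocks gives $\int\Lambda^8d\gamma\le C_1^L$.

\begin{lemma}\label{lem:disc}
Let $\beta\ge L$, and let $T\le2e^{2\beta}$ be a multiple of $\eta$. If $1/\eta\ge e^{C_2\beta}$ and $m'\ge e^{C_2\beta}$, then, given $D$, the laws of $\theta_T$ and $\theta_{(T/\eta)}$ are within $e^{-\beta}$ in total variation.
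\end{lemma}

\begin{IEEEproof}
Put $\underline t=\eta\lfloor t/\eta\rfloor$ and $\Delta=|\theta_t-\theta_{\underline t}|$. The drift in \eqref{sde} has norm at most $(1+\beta)\Lambda$. Lemma \ref{lem:oracle} therefore gives $\E\Lambda(\theta_t)^8\le e^{C_3\beta}$ and $\E\Delta^4\le e^{C_3\beta}\eta^2$.

Fix $(x,y)$ and let $G(\theta)=\nabla\ell(yf_\theta(x))$, so that $|G|\le\Lambda$. There are fewer than $nd$ pre-activations. Under $\gamma$ each has density at most $1$, because of its bias. Hence, outside an event of probability $e^{C_4\beta}\eta^{1/4}$, all of them exceed $\eta^{1/4}$ in modulus at $\theta_t$, and $\Lambda(\theta_t)\Delta\le\eta^{1/4}$. In that case $\theta_t$ and $\theta_{\underline t}$ have the same activation pattern, and
$$
|G(\theta_t)-G(\theta_{\underline t})|\le2\Lambda(\theta_t)^2\Delta\le2\Lambda(\theta_t)\eta^{1/4}.
$$
Using the Cauchy--Schwarz inequality on the exceptional event, we get $\E|G(\theta_t)-G(\theta_{\underline t})|^2\le e^{C_5\beta}\eta^{1/8}$.

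Let $r_t$ be the drift of \eqref{sde} at $\theta_t$ minus the minibatch drift of \eqref{sgd} at $\theta_{\underline t}$. Averaging over $(x,y)$ and adding the minibatch variance yields
$$
\E\int_0^T|r_t|^2dt\le e^{C_6\beta}\big(\eta^{1/8}+1/m'\big)\le e^{-6\beta}
$$
for large $C_2$. We conclude by a Girsanov comparison, as in \cite{Dalalyan}. Follow \eqref{sde} until $\int|r_t|^2dt$ reaches $e^{-4\beta}$, and use the frozen minibatch drift afterwards. This process differs from \eqref{sde} with probability at most $e^{-2\beta}$. Its relative entropy with respect to the Brownian interpolation of \eqref{sgd} is at most $e^{-4\beta}/4$. By Pinsker's inequality, the total distance is at most $2e^{-2\beta}\le e^{-\beta}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
For (a), let $\Theta$ be the box of Lemma \ref{lem:box} with $M=\log(4/\varepsilon)$. On it, $\cE\le\rho\{h(x)\ne y\}+\varepsilon/4$. The box has $O(L)$ sides of constant length and bounded position, so $K=O(L)$.

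For (b), let $\theta^*$ minimize $\cE$ over $\|\theta\|_\infty\le R$. Since $\Lambda(\theta^*)=e^{O(L)}$, we have $\cE\le\cE(\theta^*)+\varepsilon/4$ on a box $\Theta$ of side $e^{-O(L)}$ around $\theta^*$. Thus $K=O(L^2)$.

In both cases choose $C\ge\max\{1,C_2\}$ so large that $K/\beta\le\varepsilon/4$ and $2e^{-\beta}\le\varepsilon/4$. As $\beta/(8m)\le\varepsilon/8$, Lemmas \ref{lem:oracle} and \ref{lem:disc} give all the claims.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}
We bound the escape time in terms of an alignment, and then estimate the alignment by symmetry and by orthogonality.

\subsubsection{Escape time}
Put $Q(\theta)=\int y\tanh(f_\theta(x)/2)\,d\rho$, and let $Q_D$ be its empirical version. Then $\cE=(1-Q)/2$ and $\cE_D=(1-Q_D)/2$. Define the alignment
$$
\cA=\int\big(Q^2+|\nabla Q|^2\big)\,d\gamma .
$$
The next proof is a bottleneck argument, a method used for other inference problems in \cite{BenArous,Bandeira}. We place the bottleneck at a correlation so small that the sample barely changes the Gaussian weight there.

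\begin{lemma}\label{lem:escape}
For every network and every $\rho$, if $\beta\le\sqrt m$, $\kappa\ge\beta$ and $T\ge1$, then
$$
\P\Big\{\sup_{t\le T}Q(\theta_t)\ge1/\kappa\Big\}\le20\,\kappa\sqrt{T\cA}.
$$
\end{lemma}

\begin{IEEEproof}
Assume $\cA<\infty$ and put $\varphi=\min\{1,\kappa\max\{Q,0\}\}$. This function is bounded and locally Lipschitz with finite energy, so it lies in the domain of the Dirichlet form. For the process started from $\pi$, the Lyons--Zheng decomposition \cite[Sec.~5.7]{FOT} states that
$$
\varphi(\theta_t)-\varphi(\theta_0)=\tfrac12M_t-\tfrac12(\bar M_T-\bar M_{T-t}),\qquad 0\le t\le T.
$$
Here $M$ and $\bar M$ are martingales for the forward and the reversed process. They start at zero and have second moment $2T\int|\nabla\varphi|^2d\pi$ at time $T$. Doob's inequality gives
\begin{equation}\label{lz}
\E_\pi\sup_{t\le T}|\varphi(\theta_t)-\varphi(\theta_0)|^2\le18T\int|\nabla\varphi|^2d\pi .
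\end{equation}

Let $\mathcal B$ be the event that $|Q(\theta_0)|\le1/(2\kappa)$ and $\sup_{t\le T}Q(\theta_t)\ge1/\kappa$. On $\mathcal B$, the function $\varphi$ increases by at least $1/2$. We have $\pi\propto w_D\gamma$ with $w_D=e^{\beta Q_D/2}$. Both sides of \eqref{lz} are linear in $\pi$, so the normalizing constant cancels. For the process started from $\gamma$, averaging over $D$ gives
\begin{equation}\label{weighted}
\E[w_D(\theta_0)\mathbf 1_{\mathcal B}]\le72\,T\kappa^2\int_{\{0<Q<1/\kappa\}}|\nabla Q|^2\,\E w_D\,d\gamma .
\end{equation}
At every fixed $\theta$ with $|Q(\theta)|\le1/\kappa$, Hoeffding's lemma yields
$$
\E w_D^{\pm1}\le\exp\big(\beta|Q|/2+\beta^2/(8m)\big)\le2 .
$$
By the Cauchy--Schwarz inequality,
$$
\P(\mathcal B)^2\le\E[w_D^{-1}(\theta_0)\mathbf 1_{\mathcal B}]\;\E[w_D(\theta_0)\mathbf 1_{\mathcal B}]\le288\,T\kappa^2\cA .
$$
It remains to add $\gamma\{|Q|>1/(2\kappa)\}\le2\kappa\sqrt{\cA}$.
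\end{IEEEproof}

\subsubsection{Alignment of unshared networks}
Identify $x$ with the bit vector $\xi\in\mathbb F_2^d$ given by $\xi_i=(1+x_i)/2$. Sign changes become translations. The number of runs is $\sum_i\xi_i-\sum_i\xi_i\xi_{i+1}$, and hence
\begin{equation}\label{shift}
h_*(\xi+v)=h_*(\xi)\,h_*(v)\,(-1)^{\langle Av,\xi\rangle},\qquad(Av)_i=v_{i-1}+v_{i+1},
\end{equation}
with $v_0=v_{d+1}=0$. The matrix $A$ is invertible because $d$ is even. Indeed, if $Av=0$, the entries of even index all equal $v_0$, and those of odd index all equal $v_{d+1}$. By \eqref{shift}, the $2^d$ functions $h_*(u\odot\cdot)$ form an orthonormal basis.

\begin{lemma}\label{lem:sym}
Let $f$ be unshared, $\psi$ smooth and $j\ge0$. Let $\mu$ be a finite measure that is invariant under all $S_u$ and for which the derivatives below exist almost everywhere. Then
$$
\int\big|\E_x[h_*(x)\nabla^j_\theta\psi(f_\theta(x))]\big|^2d\mu=2^{-d}\int\E_x\big|\nabla_\theta^j\psi(f_\theta(x))\big|^2d\mu .
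$$
\end{lemma}

\begin{IEEEproof}
Fix $\theta$ and put $g(x)=\nabla_\theta^j\psi(f_\theta(x))$. Since $S_u$ is orthogonal, the left integrand at $S_u\theta$ equals $|\E_x[h_*(u\odot x)g(x)]|^2$. By Parseval's identity, its average over $u$ is $2^{-d}\E_x|g|^2$. Now integrate and use the invariance of $\mu$.
\end{IEEEproof}

\subsubsection{Orthogonal convolutional targets}
The following construction uses the iterated tent map, as in \cite{Telgarsky}.

\begin{lemma}\label{lem:orth}
For $L\ge16$ there are at least $2^{L^2/256}$ pairwise orthogonal functions $h:\{\pm1\}^d\to\{\pm1\}$, each satisfying $hf_\theta\ge d^{1/16}$ for some DCNN \eqref{dcnn} with $n=2$ and $\|\theta\|_\infty\le4$.
\end{lemma}

\begin{IEEEproof}
Let $r\in(L/16,L/8]$ be a power of two and put $N=2^r$. Fix $a\in\{0,\dots,N-1\}^r$. The first $\log_2r$ layers compute the binary fraction $u=\sum_{i=1}^r2^{-i}\xi_i$ of each block of $r$ bits. The $j$-th of the next $r$ layers computes
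$$
u=u_{\rm left},\qquad t=t_{\rm left}+(a_j/N)\,u_{\rm right},
$$
where $t_{\rm left}$ means $u_{\rm left}/N$ for $j=1$. All these values are nonnegative, so the ReLUs do not change them. At the leftmost position we obtain $t=S/N^2$, where $S=U_0+\sum_ja_jU_j<N^3$. The $U_j$ come from distinct blocks, so they are independent and uniform on $\{0,\dots,N-1\}$.

All later layers ignore their right input. The next $2r+1$ layers iterate $v\mapsto2\sigma(v)-4\sigma(v-1/2)$, starting from $v=(S+1/2)/N^3$. One more layer then produces $\sigma(w)$ and $\sigma(-w)$, where
$$
w=2\operatorname{dist}\big((S+1/2)/N,\mathbb Z\big)-1/2 .
$$
As $4$ divides $N$, we have $|w|\ge1/N$. At most $5r$ layers have been used. The remaining layers, at least $3r$ in number, double both channels, and the output is their difference. Its modulus is at least $2^r\ge d^{1/16}$. Let $h_a$ be its sign.

The function $h_a$ depends only on $S$ modulo $N$ and changes sign under $S\mapsto S+N/2$. It is therefore a combination of the characters $\exp(2\pi\mathrm i\,kS/N)$ of $(U_0,\dots,U_r)$ with $k$ odd. Such characters for $(k,a)$ and $(k',a')$ coincide only if $k\equiv k'$ and $k(a-a')\equiv0$ modulo $N$, which forces $a=a'$. So the $2^{r^2}$ functions $h_a$ are orthogonal.
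\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
For (a), Lemma \ref{lem:sym} gives $\cA\le J/\Gamma$ with $\Gamma=2^d$. For (c), Bessel's inequality shows that the alignments of the functions in Lemma \ref{lem:orth} sum to at most $J$. One of them thus has $\cA\le J/\Gamma$ with $\Gamma=2^{L^2/256}$. In both cases, Lemma \ref{lem:escape} with $\kappa=\Gamma^{1/8}$ and $T=\Gamma^{1/4}$ proves the claim.

For (b), keep $\kappa$ and $T$ as in (a), so that $T\kappa^2\cA\le2^{-d/4}$. Inequality \eqref{weighted} now holds with
$$
w_D=\prod_{i=1}^m\big(1+y_i\tanh(f_\theta(x_i)/2)\big)^{\beta/m}.
$$
Since $\beta\le m$, Jensen's inequality gives $\E w_D\le(1+Q)^\beta\le3$ wherever $Q\le1/\kappa$. Moreover,
$$
-\log w_D\le\frac\beta m\sum_{i=1}^m\Big(\frac{f_\theta(x_i)^2}8-\frac{y_if_\theta(x_i)}2\Big).
$$
By Lemma \ref{lem:sym} and the assumption on the initial output, the positive part of the right side at $\theta_0$ has mean at most
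$$
\tfrac18+\tfrac\beta2\Big(\sqrt{2^{-d}/\beta}+\sqrt{1/(\beta m)}\Big)\le2 .
$$
Hence $w_D(\theta_0)\ge e^{-d/10}$ except with probability $20/d$. Now \eqref{weighted} gives
$$
\P(\mathcal B)\le20/d+216\,e^{d/10}2^{-d/4}=O(1/d),
$$
and adding $2\kappa\sqrt{\cA}$ completes the proof.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:stream} and \ref{thm:flow}}

\subsubsection{One-pass optimizers}
We use the main theorem of \cite{Raz}, which puts no limit on the computation performed between examples.

\begin{lemma}\label{lem:raz}
There is $\alpha>0$ such that the following holds. Let $z\in\mathbb F_2^d$ be uniform. An algorithm with $d^2/25$ bits of memory that reads a stream of at most $2^{\alpha d}$ examples $(\xi,\langle z,\xi\rangle)$, with independent uniform $\xi$, outputs $z$ with probability $O(2^{-\alpha d})$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stream}]
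Let $Y$ be the correlation with $h_*$ of the classifier that the learner returns on examples of $h_*$. Given a stream as in Lemma \ref{lem:raz}, draw a uniform sign $\varsigma$ and feed the learner the examples $(\xi,\varsigma h_*(\xi)(-1)^{\langle z,\xi\rangle})$. Put $v=A^{-1}z$. With probability $1/2$ we have $\varsigma=h_*(v)$, and then the labels are $h_*(\xi+v)$ by \eqref{shift}. On this event, equivariance shows that the correlation of the output $F$ with $h_*(\cdot+v)$ has the law of $Y$. Up to sign, this correlation is the Fourier coefficient $\widehat{Fh_*}(z)$.

Return each $z'$ with probability $\widehat{Fh_*}(z')^2$. These numbers sum to one, and the answer is correct with probability at least $\E Y^2/2$. Lemma \ref{lem:raz} applies for every fixed value of the auxiliary randomness, so $\E Y^2=O(2^{-\alpha d})$. The classification error is $(1-Y)/2$, which proves the theorem.
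\end{IEEEproof}

\subsubsection{Gradient flow}
The proof of Theorem \ref{thm:flow}(a) is a lazy training argument \cite{Chizat}, with an eigenvalue bound of the type used in \cite{Oymak}.

\begin{lemma}\label{lem:kernel}
Let $v_1,\dots,v_M$ be vectors of norm at most $R$ whose pairwise distances are at least $\delta\in(0,1]$. Put $\bar v_i=(v_i,1)$ and let $w$ be standard Gaussian. Then the matrix $\big(\E\,\sigma(w\cdot\bar v_i)\sigma(w\cdot\bar v_j)\big)_{ij}$ has least eigenvalue at least $c_R(\delta^{-2}\log2M)^{-5/2}$.
\end{lemma}

\begin{IEEEproof}
Let $\varrho_{ij}$ be the cosine of the angle between $\bar v_i$ and $\bar v_j$. By \cite{Cho}, the entries are $|\bar v_i||\bar v_j|k(\varrho_{ij})$, where $k(0),k'(0)>0$ and $k''(t)=1/(2\pi\sqrt{1-t^2})$. Thus $k(t)=\sum_ra_rt^r$ with all $a_r\ge0$, and $a_r\ge cr^{-5/2}$ for even $r\ge2$. Each matrix $(\varrho_{ij}^r)$ is positive semidefinite. For $i\ne j$ we have $\varrho_{ij}^2\le1-\delta^2/(1+R^2)^2$. So some even $r=O_R(\delta^{-2}\log2M)$ makes all off-diagonal entries at most $1/(2M)$, and then $(\varrho_{ij}^r)\succeq I/2$. Since $|\bar v_i|\ge1$, the claim follows.
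\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:flow}]
(a) Implied constants depend only on $s$. There are $M=d^{O(1)}$ possible histograms. Write $P_i$ and $\Phi_i$ for the values of $P$ and $\Phi$ at the $i$-th one.

First consider the initial weights, with $\sigma$ in place of $\sigma_\lambda$. By Lemma \ref{lem:kernel} and Chebyshev's inequality, with probability $1-O(1/N)$ the Gram matrix of the vectors $N^{-1/2}\sigma(Wv+b)$ has eigenvalues bounded above and below by positive constants. Then the $P_i$ are bounded and $\Omega(1/d)$ apart. Given the first layer, the Gram matrix of the $\Phi_i$ has a mean with least eigenvalue at least $2d^{-6}$, again by Lemma \ref{lem:kernel}. Its expected distance from this mean is $O(M/\sqrt N)$. For large $C$, with probability at least $1-1/d$, we therefore have $\|V\|\le3\sqrt N$ and
$$
\Big|\sum_ia_i\Phi_i\Big|\ge d^{-3}|a|\qquad\text{for all }a\in\mathbb R^M .
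$$

Let $T=Md^8/\varepsilon^2$. Along \eqref{flow},
\begin{equation}\label{energy}
|\theta_t-\theta_0|^2\le t\int_0^t|\nabla\mathcal L|^2=t\big(\mathcal L(\theta_0)-\mathcal L(\theta_t)\big)\le t/2 .
\end{equation}
Restoring $\sigma_\lambda$ and moving the weights by at most $\sqrt T\le\sqrt N$ changes each $P_i$, and then each $\Phi_i$, by $O(1/\lambda+\sqrt{T/N})$. For large $C$, it follows that $|\sum_ia_i\Phi_i|\ge d^{-4}|a|$ throughout $[0,T]$. Let $\nu_i$ be the mass of the $i$-th histogram and $r_i$ the value of $f_\theta-h$ there. Then
$$
|\nabla_c\mathcal L|=\Big|\sum_i\nu_ir_i\Phi_i\Big|\ge d^{-4}M^{-1/2}\int|f_\theta-h|\,d\nu .
$$
Since $\int_0^T|\nabla\mathcal L|^2\le1/2$, the last integral is at most $\varepsilon$ at some time $t\le T$.

(b) Put $q(\theta)=\E_x[h_*f_\theta]$, $J_0=2^{d/12}$ and $r=2^{-d/6}$. The event $\Omega$ is invariant under all $S_u$. By Lemma \ref{lem:sym} with $j=1,2$ and Markov's inequality, both $|\nabla q(\theta_0)|$ and $|\nabla^2q(\theta_0)|$ are at most $J_0r^2$ on $\Omega$, except with probability $2^{1-d/3}$. As $q(\theta_0)=0$, Taylor's formula gives $q\le2J_0r^3$ on the closed ball of radius $r$ around $\theta_0$.

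We have $\mathcal L(\theta_0)-\mathcal L(\theta)=q(\theta)-\frac12\E_xf_\theta^2\le q(\theta)$. If the flow first reaches the boundary of the ball at time $t$, then \eqref{energy} gives $r^2\le2tJ_0r^3$, that is, $t\ge2^{d/12-1}$. Up to that time,
$$
\E_x|f_{\theta_t}-h_*|\ge1-q(\theta_t)\ge1-2J_0r^3\ge1-2^{1-d/3}.
$$
This proves the theorem.
\end{IEEEproof}
\end{appendix}

\begin{thebibliography}{99}
\bibitem{AbbeBoix} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
\bibitem{AbbeInal} E. Abbe, E. Cornacchia, J. Haz\l a, and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. ICML, 2022.
\bibitem{AbbeSandon} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem{Bandeira} A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. Phil. Trans. R. Soc. A, 381, 2023.
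\bibitem{BenArous} G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. Ann. Probab., 48, 2020.
\bibitem{Blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
\bibitem{Cagnetta} F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, and M. Wyart. How deep neural networks learn compositional data: the random hierarchy model. Phys. Rev. X, 14, 2024.
\bibitem{Catoni} O. Catoni. PAC-Bayesian Supervised Classification. IMS, 2007.
\bibitem{Chizat} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{Cho} Y. Cho and L. K. Saul. Kernel methods for deep learning. NIPS, 2009.
\bibitem{Dalalyan} A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B, 79, 2017.
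\bibitem{FOT} M. Fukushima, Y. Oshima, and M. Takeda. Dirichlet Forms and Symmetric Markov Processes, 2nd ed. De Gruyter, 2011.
\bibitem{Han} Z. Han, B. Liu, S. B. Lin, and D. X. Zhou. Deep convolutional neural networks with zero-padding: feature extraction and learning. arXiv:2307.16203, 2023.
\bibitem{Harel} I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
\bibitem{Holley} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 46, 1987.
\bibitem{Krizhevsky} A. Krizhevsky, I. Sutskever, and G. E. Hinton. ImageNet classification with deep convolutional neural networks. NIPS, 2012.
\bibitem{KR} N. V. Krylov and M. R\"ockner. Strong solutions of stochastic equations with singular time dependent drift. Probab. Theory Relat. Fields, 131, 2005.
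\bibitem{Li} Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
\bibitem{Lin} S. B. Lin, K. Wang, Y. Wang, and D. X. Zhou. Universal consistency of deep convolutional neural networks. arXiv:2106.12498, 2021.
\bibitem{Malach} E. Malach and S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. ICLR, 2021.
\bibitem{Minsky} M. Minsky and S. Papert. Perceptrons. MIT Press, 1969.
\bibitem{Moshkovitz} M. Moshkovitz and N. Tishby. Mixing complexity and its applications to neural networks. arXiv:1703.00729, 2017.
\bibitem{Oymak} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 1, 2020.
\bibitem{Raginsky} M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.
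\bibitem{Raz} R. Raz. Fast learning requires good memory: a time-space lower bound for par
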